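# One PageRank curve determines almost every second-order random walk on an undirected graph

Claude

*Autonomous unpublished manuscript*

**Abstract** A second-order random walk has a transition probability for every path of two edges, but its PageRank vector has only one entry per node. We ask whether the walk can be recovered from this vector, viewed as a function of the decay factor. Fix any connected simple undirected graph with $m$ arcs and maximum degree $\Delta$, any known rule for the first step, and any jumping distribution, which may sit on a single query node. We prove that almost every second-order walk is uniquely determined by its exact PageRank vectors at any $m+2\Delta$ distinct decay factors. The distributions of the surfer's position at the first $m+2\Delta$ time points also suffice. Uniqueness is global, and no joint observation of two positions is used. On complete graphs the number of vectors is optimal up to a factor $1+o(1)$. For walks of arbitrary order on strongly connected regular directed graphs, the position distributions from two known generic starts determine almost every walk. One such start suffices for certain complete alphabets, including the binary alphabet at every order.

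**Keywords** Second-order random walk · PageRank · Identifiability · Aggregate data · Higher-order Markov chain

## 1 Introduction

Random walks turn the structure of a graph into scores for ranking, link prediction and community detection. Wu et al. [1] extended the standard scores to a surfer whose next step depends on both the current and the previous node. Their formulas run a Markov chain on the arcs, i.e., the directed edges, and then sum the result over the arcs at each node.

The last operation appears to discard most of the model. Consider an airport with $d$ connections. A second-order walk specifies a $d\times d$ table saying where the passengers from each origin fly next. Even exact counts on all arriving and departing flights give only the margins of this table. A node score gives less: one number for the whole airport. It is natural to expect that many different patterns of memory lead to the same scores.

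This does happen. On the cycle with four nodes, a whole interval of second-order walks has the same personalized PageRank as the simple random walk, for every query and every decay factor (Sect. 6.3). The question is whether such a loss is typical.

We show that on undirected graphs it is exceptional. For almost every walk, the scores of a single query, as the decay factor varies, determine the table at every node of the graph. The paper makes the following contributions.

1. On every connected simple undirected graph, and for every known distribution of the first arc, almost every second-order walk is determined by its first $m+2\Delta$ node distributions. Its transition probabilities are rational functions of them (Theorem 2).
2. On the same graphs, with a known first-step rule, almost every walk is determined by its PageRank or personalized PageRank vector at any $m+2\Delta$ distinct decay factors (Theorem 3). On the complete graph with $n$ nodes this number is $m+2n-2$, and at least $m-n$ are necessary (Theorem 4).
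3. Two known generic starts determine almost every second-order walk on an Eulerian directed graph. They also determine almost every walk of any order on a strongly connected regular directed graph (Theorem 5). One known generic start suffices for chains of order $\ell$ on $n$ symbols, if $n$ is a prime power and $\gcd(\ell,n-1)=1$ (Theorem 6).

All results concern exact data on a known graph. We do not give an efficient recovery algorithm or a uniform bound on the sensitivity to noise.

## 2 Related work

Walks with memory were used to model network flows by Rosvall et al. [2]. Wu et al. [1] defined the second-order measures studied here and gave algorithms that compute them from the transition probabilities. Boldi et al. [3] studied first-order PageRank as a function of the decay factor.

The closest inverse results concern first-order walks. Estimating a Markov chain from its successive state distributions is the classical aggregate data problem [4]. There the whole state is observed, so the unknown matrix satisfies linear equations. Kumar et al. [5] recover a model with one parameter per node from a stationary distribution. Hoskins et al. [6] and Chanpuriya et al. [7] reconstruct graphs from pairwise random walk similarities. In our problem the state is an arc, only its endpoint is observed, and there can be order $n^3$ unknowns.

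Identifiability of functions of Markov chains is usually studied through joint laws of consecutive observations [8]. Low-dimensional marginals are known to be insufficient in the worst case [9,10]. To our knowledge, generic uniqueness of an unrestricted second-order walk from single-time marginals has not been proved before.

We use the realization theorem of Ho and Kalman [11] to turn equality of data into a change of basis, a standard approach to structured linear systems [12]. For networks with partial excitation and measurement, Legat and Hendrickx [13] give a rank criterion for generic local identifiability, which allows a discrete ambiguity. Our main task is to remove such an ambiguity. The idea of differentiating a hypothetical second solution at a generic point comes from Connelly's work on global rigidity [14]. What is specific to our setting is a family of perturbations, at one node, whose form survives the unknown change of basis. These reduce global uniqueness to linear algebra.

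## 3 The second-order random walk

Until Sect. 7, $G$ is a connected undirected graph with $n\ge3$ nodes and no loops or parallel edges. Each edge gives two arcs, and arc $(i,j)$ has tail $i$ and head $j$. Vectors are rows unless stated otherwise. Table 1 collects the notation.

**Table 1** Main symbols

| Symbols | Definitions |
|---|---|
| $n,\ m,\ \Delta$ | Numbers of nodes and arcs; maximum degree |
| $D$ | $\sum_j d_j(d_j-1)$, where $d_j$ is the degree of $j$ |
| $e_{ij}$ | Unit vector of arc $(i,j)$ |
| $E,\ E_q$ | $m\times n$ matrix mapping each arc to its head; its column $q$ |
| $B^{\mathsf T}$ | $m\times n$ matrix mapping each arc to its tail |
| $\mathcal I_j,\ \mathcal O_j$ | Vectors supported on the arcs into $j$; out of $j$ |
| $\mathcal I_j^0,\ \mathcal O_j^0$ | Their subspaces of vectors with sum zero |
| $\mathcal S$ | $m\times m$ matrices whose row $(i,j)$ lies in $\mathcal O_j$ for every arc |
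| $\mathcal W,\ \mathcal S^0$ | Complex matrices in $\mathcal S$ with all row sums $1$; all row sums $0$ |
| $\chi$ | For bipartite $G$, the column with entries $\pm1$ according to the side of the tail |

### 3.1 Node distributions and PageRank

A *second-order walk* is a nonnegative matrix $M\in\mathcal W$. Its entry in row $(i,j)$ and column $(j,k)$ is the probability of moving to $k$ after the step $i\to j$. The affine space $\mathcal W$ has dimension $D$. Every $M\in\mathcal W$ maps $\mathcal I_j$ into $\mathcal O_j$ and satisfies $MB^{\mathsf T}=E$.

We often use three consequences of $G$ being simple. The matrix $E$ is injective on $\mathcal O_j$. The matrix $B^{\mathsf T}$ is injective on $\mathcal I_j$. Finally, $uE_j=0$ for $u\in\mathcal O_j$.

If the first arc has distribution $h$, the surfer's position at time $t\ge0$ has distribution

$$x_t=hM^tB^{\mathsf T}.$$

In second-order PageRank [1], the surfer jumps with probability $1-c$ to a node drawn from a distribution $v$. The step after a jump follows an $n\times m$ matrix $H$, whose row $j$ is a probability vector in $\mathcal O_j$. The defining equations are $s=csM+(1-c)vH$ and $r=csE+(1-c)v$. Since $HB^{\mathsf T}=I$, they give

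$$r(c)=(1-c)\,vH(I-cM)^{-1}B^{\mathsf T}.\tag{1}$$

Uniform $v$ gives PageRank, and a unit vector $v$ gives personalized PageRank.

### 3.2 Generic walks

Fix a probability vector $h$ on the arcs, and let $\mathbb K$ be the field generated over $\mathbb Q$ by its entries. Call $M$ *generic* if its $D$ free entries are algebraically independent over $\mathbb K$. Since $\mathbb K$ is countable, Lebesgue-almost every walk is generic.

We use the following *specialization principle*. Suppose the coefficients of a homogeneous linear system are polynomials over $\mathbb K$ in some parameters. If the system has only the zero solution at one complex value of the parameters, the same holds at every generic value. Indeed, some maximal minor is a nonzero polynomial. For example, a generic $M$ is invertible, because the walk that always backtracks is invertible.

### 3.3 Forest walks as the basic tool

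A *forest map* assigns to each node $j$ a neighbor $p(j)$, in such a way that every cycle of $p$ has length two. The edges $\{j,p(j)\}$ are *forest edges*. A forest edge whose ends point to each other is a *root edge*.

Given a number $\lambda_{ij}$ for each arc, let $M_\lambda\in\mathcal W$ have row $(i,j)$ equal to

$$\lambda_{ij}e_{ji}+(1-\lambda_{ij})e_{j,p(j)}.$$

The surfer either backtracks or follows $p$. We allow the $\lambda_{ij}$ to lie outside $[0,1]$. If $uE=0$, then

$$uM_\lambda=\sum_{(i,j)}\lambda_{ij}\,u(i,j)\,\bigl(e_{ji}-e_{j,p(j)}\bigr).\tag{2}$$

## 4 From node distributions to a change of basis

This section shows that any walk with the same data as a generic walk is similar to it.

### 4.1 Two spanning properties

**Lemma 1** *For generic $M$, the columns of the matrices $M^tB^{\mathsf T}$, $0\le t<2\Delta$, span $\mathbb C^m$.*

*Proof* Since $M$ is invertible, we may replace $B^{\mathsf T}$ by $E$. By specialization it suffices to treat $M_\lambda$, where the forest is a spanning tree and $\lambda$ is generic.

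Put $u_t=uM_\lambda^t$, and suppose that $u_tE=0$ for $t<2\Delta$. We must show $u=0$. We have

$$u_{t+1}(j,i)=\lambda_{ij}u_t(i,j)\quad(i\ne p(j)),\qquad u_{t+1}(j,p(j))=-\sum_{i\ne p(j)}\lambda_{ij}u_t(i,j).\tag{3}$$

The first identity holds for all $t$, and the second for $t<2\Delta$.

Process the nodes outside the root edge, children before parents. We claim that $u_t$ vanishes on all arcs into and out of a processed node, for $t<2\Delta$. Let $j$ be the next node, let $k=p(j)$, and let $U$ be the set of neighbors joined to $j$ by non-forest edges.

For $t\le2\Delta-3$, the equation $u_{t+2}E_j=0$ gives $u_{t+2}(k,j)=-\sum_{i\in U}u_{t+2}(i,j)$. On the other hand, (3) gives

$$u_{t+2}(k,j)=-\lambda_{jk}\sum_{i\in U}\lambda_{ij}u_t(i,j),\qquad u_{t+2}(i,j)=\lambda_{ij}\lambda_{ji}u_t(i,j)\quad(i\in U).$$

Hence

$$\sum_{i\in U}\lambda_{ij}(\lambda_{ji}-\lambda_{jk})\,u_t(i,j)=0,\qquad 0\le t\le2\Delta-3.$$

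The even and odd values of $t$ form two Vandermonde systems in the distinct numbers $\lambda_{ij}\lambda_{ji}$. Each has $\Delta-1\ge|U|$ equations. Thus $u_0(i,j)=u_1(i,j)=0$ for $i\in U$, and by (3) both arcs of these edges vanish at all times.

Now $u_tE_j=0$ gives $u_t(k,j)=0$ for $t<2\Delta$. Equation (3) gives $u_t(j,k)=0$ for $1\le t<2\Delta$, and also $u_0(j,k)=u_1(k,j)/\lambda_{jk}=0$. This proves the claim. Only the two arcs of the root edge remain, and $uE=0$ forces $u$ to vanish there. □

**Lemma 2** *Let $M$ be generic, and let $z$ be a right eigenvector of $M$ with $hz=0$. Then $G$ is bipartite and $z$ is a multiple of $\chi$.*

*Proof* Write $Mz=\theta z$, where $\theta\ne0$. Let $J$ be the set of nodes $j$ such that $z$ takes a single value $\gamma_j$ on the arcs out of $j$. For $j\in J$, the value of $z$ on every arc into $j$ is $\gamma_j/\theta$. Adjacent nodes $i,j\in J$ therefore satisfy

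$$\gamma_j=\theta\gamma_i,\qquad\gamma_i=\theta\gamma_j.\tag{4}$$

If $J$ contains all nodes, then $z$ is a multiple of $\mathbf 1$ or of $\chi$. The first case is excluded by $h\mathbf 1=1$.

Fix any other set $J$. We bound the dimension of the set of triples $(M,\theta,[z])$ that produce it, with $M\in\mathcal W$, $\theta\neq0$, $hz=0$ and $z$ taken up to scale. Let $a$ count the arcs with both ends outside $J$, and let $b$ count the edges leaving $J$. Given $\theta$ and $z$, each of the $a+b$ rows of $M$ with head outside $J$ satisfies a nontrivial affine equation. So $M$ has at most $D-a-b$ degrees of freedom.

The vector $z$ is determined by $\theta$, by its entries on those $a$ arcs, and by one value of $\gamma$ in each component of $G[J]$. There are at most $b$ components.

- If $\theta=\pm1$, the pairs $(\theta,[z])$ have dimension at most $a+b-1$.
- If $\theta\ne\pm1$, then (4) forces $\gamma=0$ on components containing an edge. The pairs have dimension at most $a+\kappa$, where $\kappa\le b$ counts the one-node components.

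Equality $\kappa=b$ requires every node of $J$ to be a leaf of $G$. In that case $\theta$, the $a$ entries and the $\gamma_j$ are free parameters. The function $hz$ of these parameters is not identically zero, since it equals $1$ when they all equal $1$. The condition $hz=0$ then lowers the dimension by one.

In every case the triples have dimension less than $D$. Their matrices lie in a proper subvariety of $\mathcal W$ defined over $\mathbb K$, which contains no generic point. □

### 4.2 The change of basis

The next lemma is the uniqueness part of the Ho–Kalman theorem [11].

**Lemma 3** *Let $M,M'$ be $m\times m$ matrices. Suppose that the rows of $FM^t$, $t<m$, span $\mathbb C^m$, and that the columns of $M^tC$, $t<\nu$, span $\mathbb C^m$. If $FM^tC=F'M'^tC$ for $0\le t<m+\nu$, then some invertible $T$ satisfies $MT=TM'$, $TC=C$ and $FT=F'$.*

*Proof* Stack these rows into a matrix $K$ and these columns into a matrix $L$. Define $K',L'$ likewise. Then $KL=K'L'$ and $KML=K'M'L'$. The first equation gives two factorizations of a rank-$m$ matrix through $\mathbb C^m$. So $K'=KT$ and $L'=T^{-1}L$ for an invertible $T$. The second equation gives $M=TM'T^{-1}$. □

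If the rows of $FM^t$, $t<m$, do not span, their annihilator is $M$-invariant by the Cayley–Hamilton theorem. It then contains an eigenvector $z$ with $Fz=0$. This is the usual eigenvector test for controllability.

**Lemma 4** *Let $M$ be generic, let $M'\in\mathcal W$, and let $h'$ be any vector. Let $f$ be a polynomial with $f(M)$ and $f(M')$ invertible. Suppose that*

$$hf(M)^{-1}M^tB^{\mathsf T}=h'f(M')^{-1}M'^tB^{\mathsf T},\qquad0\le t<m+2\Delta.$$

*Then there is an invertible $T$ with $hT=h'$ and*

$$MT=TM',\qquad TB^{\mathsf T}=B^{\mathsf T},\qquad TE=E.\tag{5}$$

*Proof* Put $g=hf(M)^{-1}$ and $g'=h'f(M')^{-1}$. If $G$ is not bipartite, take $F=g$ and $F'=g'$. By Lemma 2, $F$ annihilates no eigenvector of $M$.

If $G$ is bipartite, split $g=g_++g_-$ according to the sign of $\chi$, and let $F$ have rows $g_+$ and $g_-$. Define $F'$ likewise. At each time the two parts contribute to opposite sides of $G$, so their data can be read off separately. An eigenvector annihilated by $F$ would be a multiple of $\chi$. But $F\chi=0$ would imply $g\mathbf 1=0$, whereas $g\mathbf 1=1/f(1)$.

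In both cases Lemmas 1 and 3 apply with $C=B^{\mathsf T}$. They give $MT=TM'$, $TB^{\mathsf T}=B^{\mathsf T}$ and $gT=g'$. It follows that $hT=h'$, and that $TE=TM'B^{\mathsf T}=MTB^{\mathsf T}=E$. □

## 5 Rigidity of the second-order walk

We now show that a change of basis satisfying (5) and fixing $h$ cannot alter a generic walk. We first prove two linear statements. In them, $Y$ is an $m\times m$ matrix and $Y_{ij}$ is its row indexed by arc $(i,j)$.

### 5.1 Infinitesimal changes of basis

**Lemma 5** *(a) Fix a forest map and generic $\lambda$. Let $X$ be a set of edges that contains $\{j,p(j)\}$ whenever $j$ is an end of an edge in $X$. Suppose that $YE=0$, and that row $(i,j)$ of $YM_\lambda-M_\lambda Y$ lies in $\mathcal O_j$ for every arc of $X$. Then $Y_{ij}=0$ for every arc of $X$.*

*(b) For generic $M$, the conditions $YE=0$ and $YM-MY\in\mathcal S$ imply $Y=0$.*

*Proof* The condition on arc $(i,j)$ is

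$$Y_{ij}M_\lambda-\lambda_{ij}Y_{ji}-(1-\lambda_{ij})Y_{j,p(j)}\in\mathcal O_j.$$

Treat the root edges first, then the other forest edges in order of distance from the root, and then the remaining edges. Once earlier rows are set to zero, each edge $\{i,j\}$ gives a homogeneous system in $Y_{ij}$ and $Y_{ji}$. By specialization, we may check each system at its own choice of $\lambda$. We use (2) and $\mathcal O_j\cap\ker E=0$.

*Root edge.* Take $\lambda=0$. Then $Y_{ij}M_\lambda=0$, so $Y_{ji}\in\mathcal O_j$ and $Y_{ji}=0$. By symmetry $Y_{ij}=0$.

*Other forest edge, with $p(i)=j$.* Take $\lambda_{ij}=1$ and all other parameters zero. Then $Y_{ij}M_\lambda\in\mathcal O_j$, so again $Y_{ji}=0$. The condition on $(j,i)$ now says $Y_{ij}\in\mathcal O_i$, so $Y_{ij}=0$.

*Non-forest edge.* Take $\lambda_{ij}=\lambda_{ji}=1$ and all other parameters zero. Then

$$Y_{ji}\in\mathcal O_j+Y_{ij}(j,i)\,\bigl(e_{ij}-e_{i,p(i)}\bigr).$$

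Multiplying by $E_j$ and using $p(i)\ne j$ gives $Y_{ij}(j,i)=0$. Thus $Y_{ji}=0$, and by symmetry $Y_{ij}=0$.

This proves (a). Part (b) follows by taking $X$ to be all edges and specializing. □

### 5.2 Perturbing the walk at one node

Adding a vector $y$ to every row with head $q$ changes a walk by $E_qy$. Since $TE_q=E_q$, conjugation by $T$ preserves this form, although it may spread $y$ over all arcs. The next lemma will show that no spreading occurs.

**Lemma 6** *Let $q$ be a node. Let $g\in\mathbb K^m$ be nonnegative on the arcs into and out of $q$, and positive on some arc out of $q$. Let $M$ be generic. If*

$$YE=0,\qquad YB^{\mathsf T}=0,\qquad gY=0,\qquad YM-MY+E_qy\in\mathcal S$$

*for some vector $y$, then $Y=0$.*

*Proof* We can eliminate $y$ by subtracting rows with head $q$ from one another. This leaves a homogeneous system in $Y$, so it suffices to treat one forest walk.

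Below, $j$ and $k$ range over the neighbors of $q$. Put $\mu_{\rm in}=\sum_kg(k,q)$ and $\mu_{\rm out}=\sum_kg(q,k)>0$. Let $w_k=g(k,q)/\mu_{\rm in}$ if $\mu_{\rm in}>0$, and $w_k=g(q,k)/\mu_{\rm out}$ otherwise. Choose a neighbor $a$ with $w_a>0$. Then $w_j<1$ for all $j\ne a$.

*Step 1: reduction to the edges at $q$.* In each component of $G-q$ with at least two nodes, choose a spanning tree and a root edge. Let the leaves adjacent to $q$ point to $q$, and set $p(q)=a$. This defines a forest map. For generic $\lambda$, Lemma 5(a) shows that the rows of $Y$ indexed by arcs of $G-q$ vanish.

What remains is a system in the rows $R_k=Y_{qk}$ and $S_k=Y_{kq}$, which we may again check at one choice of $\lambda$. Take $\lambda_{qk}=1$ and $\lambda_{kq}=\alpha_k$, with all other parameters zero. Here $\alpha_a=0$, and $\alpha_k=\rho\beta_k$ for $k\ne a$, where the $\beta_k$ are fixed distinct positive numbers and $\rho$ is large. Write $M$ for this matrix. For $uE=0$, equation (2) becomes

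$$uM=\sum_ju(q,j)\bigl(e_{jq}-e_{j,p(j)}\bigr)+\sum_j\alpha_ju(j,q)\bigl(e_{qj}-e_{qa}\bigr).\tag{6}$$

In particular $(uM)(j,q)=u(q,j)$. For a leaf $j$, both sides of this identity are zero. The remaining system is

$$R_kM-S_k\in\mathcal O_k,\tag{7}$$

$$(S_k-S_a)M-\alpha_k(R_k-R_a)\in\mathcal O_q\qquad(k\ne a),\tag{8}$$

$$\sum_k\bigl(g(q,k)R_k+g(k,q)S_k\bigr)=0,\tag{9}$$

where every $R_k$ and $S_k$ is annihilated by $E$ and $B^{\mathsf T}$. Put

$$A=\max_{j,k}|R_k(j,q)|,\qquad A'=\max_{j,k}|R_k(q,j)|.$$

Constants in $O(\cdot)$ below depend neither on $\rho$ nor on the solution.

*Step 2: consequences of (7) and (8).* Reading coordinates in (7) gives

$$S_k(q,j)=\alpha_jR_k(j,q)\quad(j\ne a),\qquad S_k(j,q)=R_k(q,j).\tag{10}$$

The second identity is immediate for $j\ne k$. It extends to $j=k$ because both sides sum to zero over $j$. Coordinate $(j,q)$ of (8) gives

$$(S_k-S_a)(q,j)=\alpha_k(R_k-R_a)(j,q).\tag{11}$$

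Since the $\alpha_j$ are distinct, (10) and (11) imply

$$R_k(j,q)=R_a(j,q)\qquad(j\ne a,\ k\ne j).\tag{12}$$

Substitute (6) and (11) into (8), and divide by $\alpha_k$. This shows that $R_k-R_a$ is $O(A)$ on all arcs not leaving $q$. The equation $(R_k-R_a)E=0$ bounds the remaining entries, so

$$R_k-R_a=O(A).\tag{13}$$

Finally, multiply (7) for $k=j\ne a$ by $E_j$. We get $R_jME_j=0$, which by (6) says

$$\alpha_jR_j(j,q)=\sum_{k:\,p(k)=j}R_j(q,k)=O(A').\tag{14}$$

*Step 3: consequences of (9).* We claim that

$$A'=O(A),\qquad\sum_kw_kR_k(j,q)=O(A/\rho)\quad(j\ne a).\tag{15}$$

If $\mu_{\rm in}=0$, then (9) says $\sum_kw_kR_k=0$. This gives the second claim, and with (13) it gives the first.

If $\mu_{\rm in}>0$, coordinate $(j,q)$ of (9) and the second identity in (10) give $\sum_kw_kR_k(q,j)=O(A)$. With (13), this proves the first claim. Coordinate $(q,j)$ of (9) and the first identity in (10) give $\alpha_j\sum_kw_kR_k(j,q)=O(A')$, which proves the second.

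*Step 4: conclusion.* Let $j\ne a$. By (14) and (15), $R_j(j,q)=O(A/\rho)$. By (12) and (15),

$$(1-w_j)R_a(j,q)+w_jR_j(j,q)=O(A/\rho).$$

Since $w_j<1$, every $R_k(j,q)$ with $j\ne a$ is $O(A/\rho)$. The equation $R_kE_q=0$ extends this to $j=a$. Hence $A=O(A/\rho)$, and $A=0$ for large $\rho$.

Then $A'=0$, and all $R_k$ are equal by (13). Equation (6) gives $R_kM=0$, so (7) gives $S_k\in\mathcal O_k\cap\ker E=0$. Now (9) reads $\mu_{\rm out}R_a=0$. Thus all rows vanish. □

### 5.3 From infinitesimal to global rigidity

We use a standard fact. If $\mathbb F$ is a finitely generated extension of a field $\mathbb K$ of characteristic zero, its $\mathbb K$-derivations form an $\mathbb F$-vector space whose dimension is the transcendence degree [15, Ch. VIII, §5]. Derivations act on matrices entrywise.

**Lemma 7** *Let $M$ be generic, let $M'\in\mathcal W$, and let $T$ be invertible with $MT=TM'$ and $TE=E$. Let $\mathbb F$ be generated over $\mathbb K$ by the entries of $M$, $M'$ and $T$. Then $\mathbb F$ is algebraic over $\mathbb K(M)$. Moreover, every matrix in $\mathcal S^0$ with entries in $\mathbb F$ equals $\partial M'$ for some $\mathbb K$-derivation $\partial$ of $\mathbb F$.*

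*Proof* For a derivation $\partial$, put $Y=(\partial T)T^{-1}$. Differentiating the two hypotheses gives

$$YE=0,\qquad YM-MY+T(\partial M')T^{-1}=\partial M\in\mathcal S.\tag{16}$$

If $\partial M'=0$, Lemma 5(b) gives $Y=0$. Then $\partial T=0$ and $\partial M=0$, so $\partial=0$. Thus $\partial\mapsto\partial M'$ is an injective linear map into a space of dimension $D$. Its domain has dimension at least $D$, because $M$ is generic. The map is therefore bijective, and the transcendence degree is exactly $D$. □

**Theorem 1** *Let $M$ be generic and let $M'\in\mathcal W$. If an invertible $T$ satisfies (5) and $hT=h$, then $M'=M$.*

*Proof* Call a vector $u$ *fixed* if $uT=u$. We first prove the following claim: if a fixed vector $g$ satisfies the hypotheses of Lemma 6 at $q$, then all vectors in $\mathcal O_q^0$ and $\mathcal I_q^0$ are fixed.

Let $y'\in\mathcal O_q^0$ have rational entries. By Lemma 7, choose $\partial$ with $\partial M'=E_qy'$. Put $y=y'T^{-1}$ and $Y=(\partial T)T^{-1}$. Equation (16) becomes

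$$YM-MY+E_qy\in\mathcal S.$$

Differentiating $TB^{\mathsf T}=B^{\mathsf T}$ and $gT=g$ gives $YB^{\mathsf T}=0$ and $gY=0$. Lemma 6 yields $Y=0$, so $y\in\mathcal O_q$. Since $yE=y'E$ and $E$ is injective on $\mathcal O_q$, we have $y=y'$. Hence $\mathcal O_q^0$ is fixed.

If $u\in\mathcal I_q^0$, then $uM\in\mathcal O_q^0$, so $uTM'=uMT=uM\in\mathcal O_q$. The matrix $M'$ is invertible and maps each $\mathcal I_j$ onto $\mathcal O_j$, so $uT\in\mathcal I_q$. Since $uTB^{\mathsf T}=uB^{\mathsf T}$, we get $uT=u$. This proves the claim.

Next we apply the claim at one node that is not a leaf. If $h$ is positive on an arc out of such a node, take $g=h$. Otherwise $h$ is carried by arcs out of leaves. Let $\bar h$ be obtained by reversing those arcs. Every walk backtracks at a leaf, so $\bar hM=\bar hM'=h$. Thus $\bar hTM'=hT=\bar hM'$, so $\bar h$ is fixed and we take $g=\bar h$.

The conclusion now spreads through the graph. Suppose it holds at a non-leaf $q$, and let $j,j'$ be distinct neighbors of $q$. The vector $e_{jq}-e_{j'q}\in\mathcal I_q^0$ is fixed and satisfies the hypotheses of Lemma 6 at $j$. By connectivity, $\mathcal O_j^0$ and $\mathcal I_j^0$ are fixed for every node $j$.

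Consequently two rows of $T-I$ agree whenever their arcs share a tail or share a head. The columns of $T-I$ therefore lie in the span of $\mathbf 1$, or of $\mathbf 1$ and $\chi$ if $G$ is bipartite. This span is $M$-invariant, so it also contains the columns of

$$M-M'=(T-I)M'-M(T-I).$$

Unless $G$ is a star, each row of $M-M'$ thus equals a row with a different head. Such a row lies in two different spaces $\mathcal O_j$, so it is zero. If $G$ is a star, the columns of $E$ and $B^{\mathsf T}$ indexed by the leaves form a basis, and (5) gives $T=I$. □

## 6 The second-order PageRank

### 6.1 Recovery from node distributions

**Theorem 2** *Let $G$ be a connected simple undirected graph with at least three nodes, and let $h$ be any probability distribution on its arcs. For almost every second-order walk $M$, no other $M'\in\mathcal W$ started from $h$ has the same node distributions $x_0,\dots,x_{m+2\Delta-1}$. There is a rational map, depending only on $G$ and $h$, that sends these vectors to $M$ for almost every $M$.*

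*Proof* Take $M$ generic. Uniqueness follows from Lemma 4, with $f=1$ and $h'=h$, and Theorem 1.

Let $\mathbb L$ be the field generated by $\mathbb K$ and the entries of these vectors. An automorphism of $\mathbb C$ fixing $\mathbb L$ sends $M$ to a matrix in $\mathcal W$ with the same data, and so fixes $M$. Since $\mathbb L$ is countable, it is the fixed field of these automorphisms. The entries of $M$ are therefore rational functions of the data over $\mathbb K$. These identities hold at one generic point, so they hold at all generic points. □

In particular, near almost every walk, $M$ is a Lipschitz function of the data. It can therefore be estimated consistently from independent samples of the surfer's position at each time, without following any surfer from one time to the next.

### 6.2 Recovery from PageRank vectors

**Theorem 3** *Let $G$ be as in Theorem 2. Fix any first-step matrix $H$ and any jumping distribution $v$. For almost every second-order walk $M$ the following holds. Suppose that a second-order walk $M'$ and a jumping distribution $v'$, with the same $H$, give the same vector $r(c)$ as $M$ and $v$ at $m+2\Delta$ distinct values $c\in(0,1)$. Then $M'=M$ and $v'=v$.*

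*Proof* Put $h=vH$ and $h'=v'H$, and take $M$ generic. Let $c_1,\dots,c_N$ be the given values, where $N=m+2\Delta$, and put $f(\zeta)=\prod_i(1-c_i\zeta)$. By partial fractions, each $\zeta^t/f(\zeta)$ with $t<N$ is a linear combination of the functions $1/(1-c_i\zeta)$. By (1), the hypothesis of Lemma 4 holds.

Let $T$ be the resulting matrix. Then

$$v'=h'B^{\mathsf T}=hTB^{\mathsf T}=hB^{\mathsf T}=v.$$

Hence $hT=h$, and Theorem 1 gives $M'=M$. □

The exceptional set does not depend on the decay factors. For personalized PageRank, the query node is arbitrary and need not be disclosed.

### 6.3 Limits of recovery

**Theorem 4** *Fix $G$, $H$, $v$ and $N$ decay factors, where $N<D/(n-1)$. Then almost every second-order walk shares its $N$ PageRank vectors with infinitely many other walks. The same holds for the node distributions at $N$ fixed times.*

*Proof* The data define a real-analytic map from the $D$-dimensional set of walks with positive transition probabilities to a space of dimension $N(n-1)<D$. Its differential has locally constant rank outside a null set. By the constant rank theorem, its fibers there have positive dimension. □

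On the complete graph, $D/(n-1)=n(n-2)=m-n$, while Theorem 3 uses $m+2n-2$ vectors. The ratio tends to one.

The words "almost every" cannot be removed. The following example uses the familiar parity construction of pairwise independent variables (cf. [9]). Take the four-cycle with sides $\{a_+,a_-\}$ and $\{b_+,b_-\}$, and let the first step be uniform. Let every step from a $b$-node be uniform. For signs $i,j,k$, let the probability of moving to $b_k$ after $b_i\to a_j$ be $(1+\theta ijk)/2$, where $|\theta|\le1$. From any query node, the position at each positive time is uniform on the appropriate side. Thus $r(c)$ does not depend on $\theta$.

## 7 Directed graphs and higher orders

Now let $G$ be a strongly connected directed graph, with loops allowed but no parallel arcs. A walk of order $\ell\ge2$ has as states the sequences of $\ell$ nodes that follow arcs of $G$. A step drops the first node and appends an out-neighbor of the last.

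In this section, $m$ is the number of states and $E$ maps a state to its last node. The space $\mathcal S$ consists of the matrices supported on allowed steps, $\mathcal W$ and $\mathcal S^0$ are defined from it as before, and $D=\dim\mathcal W$. A row of a matrix $Z\in\mathcal S$ is determined by the same row of $ZE$. A *start* is a distribution on the states. Unlike in Sect. 6, the starts are now generic as well as known.

### 7.1 Two starts

**Theorem 5** *Suppose that $\ell=2$ and each node has equal in-degree and out-degree, or that $\ell$ is arbitrary and all in-degrees and out-degrees are equal. For almost every triple of a walk $M$ and starts $h_1,h_2$, the only walk $M'$ with*

$$h_iM'^tE=h_iM^tE\qquad(i=1,2;\ 1\le t\le m)$$

*is $M$ itself.*

*Proof* The states are the arcs of a strongly connected balanced graph on the sequences of $\ell-1$ nodes. An Euler tour lists them cyclically as $\xi_0,\dots,\xi_{m-1}$. Let $M_0$ be the walk that follows this tour.

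Let $0\ne Z\in\mathcal S^0$, and let $\xi_t$ be the first state whose row in $Z$ is nonzero. The derivative of $e_{\xi_0}M^{t+1}E$ at $M_0$ in direction $Z$ is $e_{\xi_t}ZE\ne0$. So the data from one start have Jacobian rank $D$ at this point, and hence at generic points.

Take the free entries of $M,h_1,h_2$ to be algebraically independent over $\mathbb Q$. By the Jacobian criterion, the data from $h_1$ have transcendence degree $D$ over $\mathbb Q(h_1)$. They lie in $\mathbb Q(h_1,M')$, which has transcendence degree at most $D$ over that field. So $M'$ is algebraic over the field generated by $h_1$ and these data, and hence over $\mathbb Q(h_1,M)$.

The entries of $h_2$ are therefore linearly independent over $\mathbb Q(M,M')$. The equation $h_2(M-M')E=0$ forces $(M-M')E=0$, so $M'=M$. □

Some condition on the directed graph is needed. Take the arcs $o\to o'$, $o'\to i_r\to j$ for $r=1,\dots,6$, and $j\to k_s\to o$ for $s=1,2$, with $\ell=2$. Under two starts, the mass on the six arcs into $j$ is always a multiple of one of five vectors. Two come from each start, and one from row $(o,o')$. A perturbation of the six probabilities of $i_r\to j\to k_1$ that is orthogonal to these vectors changes no node distribution.

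### 7.2 One start

**Theorem 6** *Let $G$ be the complete directed graph with loops on $n$ nodes, where $n$ is a prime power and $\gcd(\ell,n-1)=1$. For almost every pair of a walk $M$ of order $\ell$ and a start $h$, the only walk $M'$ with $hM'^tE=hM^tE$ for $0\le t<2n^\ell$ is $M$ itself. In particular, this holds for binary chains of every order.*

*Proof* We first prove the analogue of Lemma 5(b), by specializing to a shift register built from a Singer cycle [16].

Identify the nodes with the field $\mathbb F_n$, and put $L=(n^\ell-1)/(n-1)$. Since $L\equiv\ell\pmod{n-1}$, we have $\mathbb F_{n^\ell}^*=\langle\omega\rangle\times\mathbb F_n^*$ for an element $\omega$ of order $L$. In particular, $\omega$ generates $\mathbb F_{n^\ell}$ over $\mathbb F_n$. Using the trace to $\mathbb F_n$, identify $\xi\in\mathbb F_{n^\ell}$ with the state

$$\bigl(\operatorname{Tr}(\omega^{1-\ell}\xi),\dots,\operatorname{Tr}(\omega^{-1}\xi),\operatorname{Tr}\xi\bigr).$$

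Let $\tau$ correspond to $(0,\dots,0,1)$. The allowed successors of $\xi$ form the line $\omega\xi+\mathbb F_n\tau$. Let $M_1$ be the walk $\xi\mapsto\omega\xi$.

Suppose $YE=0$ and $YM_1-M_1Y\in\mathcal S$. Put $y(\xi,\delta)=Y(\xi,\xi+\delta)$. The conditions become

$$\sum_{\operatorname{Tr}\delta=b}y(\xi,\delta)=0\quad(b\in\mathbb F_n),\qquad y(\xi,\delta)=y(\omega\xi,\omega\delta)\quad\text{unless }\omega\delta\in\mathbb F_n\tau.$$

For $\delta\ne0$, the orbit of $(\xi,\delta)$ under multiplication by $\omega$ has length $L$, and the exception occurs exactly once on it. So $y$ is constant on the orbit.

Apply the first condition at $\omega^j\xi$ with $b\ne0$. It shows that $y(\xi,\cdot)$ sums to zero on the hyperplane $\operatorname{Tr}(\omega^j\delta)=b$. These are all the affine hyperplanes that miss the origin. The total sum of $y(\xi,\cdot)$ is also zero, so it sums to zero on every affine hyperplane. Its Fourier transform therefore vanishes, and $Y=0$.

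By specialization, Lemma 5(b) holds in this setting with $\mathbb K=\mathbb Q$. So does Lemma 7, whose proof uses no other property of the graph.

Take the free entries of $M$ and $h$ to be algebraically independent. The rows $hM^t$, $t<m$, span, as we see by specializing to $M_0$ and $e_{\xi_0}$. The columns of $M^tE$, $t<m$, also span. Otherwise there is a left eigenvector $u$ with $uE=0$. With a right eigenvector $z$ for the same eigenvalue, $Y=zu$ would contradict Lemma 5(b).

Lemma 3 now gives an invertible $T$ with $MT=TM'$, $TE=E$ and $hT=h$. By Lemma 7, $T$ is algebraic over $\mathbb Q(M)$. The entries of $h$ are linearly independent over the algebraic closure of that field, so $h(T-I)=0$ forces $T=I$. □

For $n=2$, the data are the single sequence of probabilities that the current symbol is $1$. Together with the generic start, this sequence determines all $2^\ell$ transition parameters.

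## 8 Conclusions

Second-order PageRank reduces a walk on arcs to one score per node. On every connected simple undirected graph, for almost every walk, this reduction loses nothing once the decay factor varies and the first-step rule is known. One query determines all second-order transition probabilities, and on complete graphs it does so with asymptotically the fewest vectors possible.

Three questions remain open. The first is to determine the time and precision that recovery requires. The second is whether one generic start suffices for every alphabet size and every order. The third is whether second-order SimRank and SimRank* also determine the walk.
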